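# A SHORT PROOF FOR THE WILD BOOTSTRAP COMPARISON OF REGRESSION FITS, WITH A CORRECTED CENTERING

Claude

*Autonomous unpublished manuscript*

Härdle and Mammen (1993) gave a normal approximation for the integrated squared difference between a kernel fit and a parametric fit, and for its wild bootstrap version. We prove both by one short argument that quotes no limit theorem for quadratic forms or martingales. We use their assumptions and a condition implicit in their proof, namely that the mean of the kernel density estimate stays away from zero. For a one-dimensional regressor we obtain their statements as published. In every dimension $d$ we obtain them with conditional means in place of the published centering constant. A change is necessary, since the published statements have counterexamples for every $d\ge2$. The bootstrap test keeps its asymptotic level for $d\le5$, and for $d\le7$ if the weight function vanishes near the boundary. For $d\ge8$ it can fail.

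*Key words and phrases.* Kernel regression, wild bootstrap, quadratic form, goodness-of-fit test.

**1. Motivation.** A parametric regression model can be checked by measuring how far its fit lies from a kernel smoother. Härdle and Mammen (1993), HM below, used an integrated squared difference $T_n$ and took critical values from the wild bootstrap, which goes back to Wu (1986). Their main result, Theorem 2 together with Proposition 1, gives the same normal approximation for the bootstrap distribution and for the null distribution of $T_n$. Their proof is written for one dimension. It replaces the random denominator of the smoother by its limit, using uniform rates for kernel regression. It then expands the statistic and computes the fourth moment of the leading term, in order to apply a theorem of de Jong (1987). The bootstrap case is only indicated.

We leave the denominator where it is. Given the design, $T_n$ and its bootstrap version are exactly quadratic forms with the same matrix, so they can be treated at once. One formula for the entries of this matrix gives the mean and the variance. It also shows that the Frobenius norm is bounded and that the operator norm tends to zero. These two bounds dispose of the parametric estimate, and they give normality after two Taylor expansions. The proof needs no fourth moment of the statistic, no uniform rate for the regression estimate, no martingale and no comparison with Gaussian errors. Beyond elementary facts it uses only Bernstein's inequality and Lévy's continuity theorem.

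Related limit theorems are due to Hall (1984), who used martingales, and to Zheng (1996) and Li and Wang (1998), whose statistics omit the diagonal terms. The closest work is Guerre and Lavergne (2005). They condition on the design and use the same two matrix norms, for studentized forms with zero diagonal and a bootstrap based on smoothed variances. Results like our Lemma 1 are well known [Rotar' (1973), de Jong (1987), Götze and Tikhomirov (1999)]. Our proof of it uses the method of Stein (1972) in the characteristic function form of Tikhomirov (1980). Its auxiliary quadratic form appears, for random signs, in Chatterjee (2008), Proposition 3.1. What we add is the short and complete route to the theorem of HM, and the correction of its centering.

Sections 2 and 3 contain the notation and the assumptions. The normal approximation is stated in Section 4 and its bootstrap version in Section 5. Section 6 deals with the centering for $d\ge2$. All proofs are in Section 7. We do not treat the results of HM on other resampling schemes or on the unsmoothed parametric fit.

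**2. Which matrix compares the two fits?** Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., with $X_i\in\mathcal X=[0,1]^d$ and
$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\qquad m=m_{\theta_0}+c_n\Delta_n .$$
The null hypothesis is the case $\Delta_n=0$. Integrals over the regressor space are taken over $\mathcal X$. With $K_h=h^{-d}K(\cdot/h)$ put
$$\hat f_h(x)=\frac1n\sum_iK_h(x-X_i),\qquad w_i(x)=\frac{K_h(x-X_i)}{n\hat f_h(x)},$$
$$\hat m_h(x)=\sum_iw_i(x)Y_i,\qquad \mathcal K_{h,n}g(x)=\sum_iw_i(x)g(X_i).$$
For a parametric estimate $\hat\theta$ and a weight function $\pi$, the statistic of HM is
$$T_n=nh^{d/2}\int(\hat m_h-\mathcal K_{h,n}m_{\hat\theta})^2\pi .$$
If $y$ is the vector of residuals $Y_i-m_{\hat\theta}(X_i)$, then
$$T_n=y^TAy,\qquad A_{ij}=nh^{d/2}\int w_iw_j\pi .\tag{2.1}$$
The symmetric matrix $A$ depends only on the design.

**3. Assumptions.** We keep the labels of HM. The law of the errors, $m$ and $\theta_0$ may depend on $n$, and all bounds are uniform in $n$.

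(A1). The $X_i$ have a density $f$ that is bounded away from zero on $\mathcal X$.

(A2). On $\mathcal X$, the functions $m$ and $f$ have two bounded continuous derivatives, and $\pi$ has one.

(A3). $\Delta_n$ is bounded and $c_n=n^{-1/2}h^{-d/4}$.

(A4). $\sigma^2(x)=E(\varepsilon_i^2|X_i=x)$ lies between two positive constants.

(A5). $E\exp(t\varepsilon_i)$ is bounded for $t$ near 0.

(P1). For bounded functions $g,H:\mathcal X\to\mathbb R^k$, uniformly in $x$,
$$m_{\hat\theta}(x)-m_{\theta_0}(x)=\frac1n\sum_i\langle g(x),H(X_i)\rangle\varepsilon_i+o_p(n^{-1/2}).$$

(K1). $K$ is Lipschitz and compactly supported, $K(-z)=K(z)$ and $\int K=1$.

(K2). $h$ is of exact order $n^{-1/(d+4)}$.

(K3). $f_h(x)=E\hat f_h(x)$ is bounded away from zero on $\mathcal X$ for large $n$.

Conditions (P1) and (K1) are slightly weaker than in HM. From (A5) we use only that every moment of $\varepsilon_i$ is bounded. In (A2) one may require the smoothness of $m_{\theta_0}$ instead of $m$, since this changes the numbers $\beta_i$ in (7.5) by only $O(c_n)=O(h^2)$.

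Condition (K3) is not listed in HM, but their formula (7.1) presupposes it. It holds automatically if $K\ge0$ and $K$ is even in each coordinate, and thus for every nonnegative kernel when $d=1$. Without it the denominator of $\hat m_h$ may change sign near the boundary, which produces poles in the integrand of $T_n$.

**4. The normal approximation of $T_n$.** As in HM, two laws are compared by
$$\operatorname{dist}(\mu,\mu')=\inf\{E(|Z-Z'|^2\wedge1):\ Z\sim\mu,\ Z'\sim\mu'\}.$$
This distance is translation invariant, and convergence with respect to it is weak convergence. Write $K^{(j)}$ for the $j$-fold convolution of $K$, and $\mathcal K_hg=K_h*g$. Put
$$b_h=h^{-d/2}K^{(2)}(0)\int\frac{\sigma^2\pi}{f},\qquad D_n=\int(\mathcal K_h\Delta_n)^2\pi,\qquad B_n=\sum_iA_{ii}\sigma^2(X_i),$$
$$V=2h^d\iint\frac{\sigma^2(x)\sigma^2(y)\pi(x)\pi(y)}{f(x)f(y)}K_h^{(2)}(x-y)^2\,dx\,dy .$$

**PROPOSITION 1.** *Assume* (A1)–(A5), (P1) *and* (K1)–(K3). *For every $d$,*
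$$\operatorname{dist}\big(\mathcal L(T_n-B_n),N(D_n,V)\big)\to0,\qquad B_n=b_h+O_p(h^{1-d/2}).$$
*In particular, for $d=1$,*
$$\operatorname{dist}\big(\mathcal L(T_n),N(b_h+D_n,V)\big)\to0.\tag{4.1}$$

Statement (4.1) is Proposition 1 of HM. The substitution $y=x+hz$ shows that $V$ is bounded, and that it is bounded away from zero unless $\pi\equiv0$. If $\sigma^2$ is a fixed continuous function, the same substitution gives $V\to2K^{(4)}(0)\int\sigma^4\pi^2/f^2$.

**5. Why the wild bootstrap works.** Let $\tilde\varepsilon_i=Y_i-\hat m_h(X_i)$. Given the data, draw independent $\varepsilon_i^*$ with
$$E^*\varepsilon_i^*=0,\qquad E^*\varepsilon_i^{*2}=\tilde\varepsilon_i^2,\qquad E^*\varepsilon_i^{*4}\le C\tilde\varepsilon_i^4 .$$
The two-point law of HM satisfies this with $C=2$. Compute $\hat\theta^*$ and $T^*$ from the pairs $(X_i,\,m_{\hat\theta}(X_i)+\varepsilon_i^*)$ in the same way as $\hat\theta$ and $T_n$. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the draws. As in HM we assume:

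(P1″). The expansion (P1) holds with $(\hat\theta^*,\hat\theta,\varepsilon_i^*)$ in place of $(\hat\theta,\theta_0,\varepsilon_i)$.

**THEOREM 1.** *Assume* (A1)–(A5), (P1), (P1″) *and* (K1)–(K3), *and put $B_n^*=\sum_iA_{ii}\tilde\varepsilon_i^2$. For every $d$,*
$$\operatorname{dist}\big(\mathcal L^*(T^*),N(B_n^*,V)\big)\to_p0,\qquad B_n^*=b_h+O_p(h^{1-d/2}).$$
*In particular, for $d=1$,*
$$\operatorname{dist}\big(\mathcal L^*(T^*),N(b_h,V)\big)\to_p0.\tag{5.1}$$

Statement (5.1) is Theorem 2 of HM. Suppose that $\pi\not\equiv0$, and let $z_\alpha$ be the upper $\alpha$ point of $N(0,1)$. By Theorem 1 the bootstrap critical value is
$$t_\alpha^*=B_n^*+z_\alpha V^{1/2}+o_p(1).\tag{5.2}$$
By Proposition 1, the test that rejects for $T_n>t_\alpha^*$ therefore has asymptotic level $\alpha$ whenever $B_n^*-B_n\to_p0$.

**6. How to center in higher dimensions.** HM state (4.1) and (5.1) for all $d$. But $b_h$ is of order $h^{-d/2}$, so a relative error of order $h$ matters as soon as $d\ge2$. A more accurate constant is
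$$\bar b_h=h^{-d/2}\int\frac{q_h\pi}{f_h^2},\qquad q_h(x)=h^d\int K_h(x-y)^2\sigma^2(y)f(y)\,dy .$$
We call $\pi$ *interior* if it vanishes in a neighborhood of the boundary of $\mathcal X$.

**PROPOSITION 2.** *Under the assumptions of Theorem 1:*

(a) $B_n=\bar b_h+O_p(h^{4-d/2})+o_p(1)$.

(b) $B_n^*=B_n+O_p(h^{3-d/2})+o_p(1)$. *For interior $\pi$ the exponent improves to $4-d/2$.*

(c) *For interior $\pi$, $\bar b_h=b_h+o(h^{1-d/2})$. If $\pi$ is also twice continuously differentiable, the error is $O(h^{2-d/2})$.*

Hence (4.1) and (5.1) hold with $\bar b_h$ in place of $b_h$ for $d\le5$, and for $d\le7$ if $\pi$ is interior. In these cases the test has the right asymptotic level. For interior $\pi$, both statements hold with $b_h$ itself when $d=2$, and also when $d=3$ if $\pi$ has two continuous derivatives. The next result shows that the published form cannot be kept in general.

**PROPOSITION 3.** *Let the $X_i$ be uniform, let the errors be conditionally normal, and let $m=0$ be the only member of the parametric model. Let $K(z)=\prod_lK_0(z_l)$, where $K_0$ is an even, twice continuously differentiable probability density supported in $[-1,1]$ and nonincreasing on $[0,1]$. Assume* (K2).

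(a) *If $\sigma^2=\pi=1$, then* (4.1) *and* (5.1) *fail for every $d\ge2$.*

(b) *If $\sigma^2(x)=1+x_1^2$ and $\pi\ge0$ is smooth, interior and not identically zero, then both fail for every $d\ge4$.*

(c) *If $\sigma^2=\pi=1$ and $d\ge8$, then $\liminf P(T_n>t_\alpha^*)>\alpha$.*

These examples satisfy all the assumptions of HM, with $g=0$, and they satisfy (K3).

**7. Proofs.** Below, $c$ and $C$ are positive constants and $|\cdot|$ is the maximum norm on $\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Put $\nu=nh^d$, which is of exact order $h^{-4}$. Rescaling $K$ and $h$ with $K_h$ unchanged multiplies the statistics by a constant, so we may suppose that $K$ vanishes outside $[-1,1]^d$.

Let $\xi_1,\dots,\xi_n$ be independent and centered, with variances $s_j^2$ and $E\xi_j^4\le\kappa^4$. For every symmetric matrix $S$,
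$$\operatorname{var}(\xi^TS\xi)=2\sum_{j\ne l}S_{jl}^2s_j^2s_l^2+\sum_jS_{jj}^2\operatorname{var}(\xi_j^2)\le2\kappa^4\|S\|_F^2.\tag{7.1}$$

**LEMMA 1.** *Let $M$ be symmetric with zero diagonal, $Q=\xi^TM\xi$ and $v=\operatorname{var}Q$. Then*
$$\big|Ee^{\mathrm itQ}-e^{-vt^2/2}\big|\le\|M\|\big(2t^2\kappa^4\|M\|_F+6|t|^3\kappa^6\|M\|_F^2\big).$$

PROOF. Put $L=M\xi$, so that $Q=\sum_j\xi_jL_j$. Neither $L_j$ nor $Q_j=Q-2\xi_jL_j$ involves $\xi_j$. Expand $e^{\mathrm itQ}$ to first order around $Q_j$, and then replace $Q_j$ by $Q$ again:
$$E\,\xi_jL_je^{\mathrm itQ}=2\mathrm its_j^2\,E\,L_j^2e^{\mathrm itQ_j}+r_j=2\mathrm its_j^2\,E\,L_j^2e^{\mathrm itQ}+r_j+r_j'.$$
Here $|r_j|\le2t^2\kappa^3E|L_j|^3$ and $|r_j'|\le4t^2\kappa^3E|L_j|^3$. The Euclidean length $\rho_j$ of row $j$ of $M$ is at most $\|M\|$, and $EL_j^4\le3\kappa^4\rho_j^4$. Hence
$$\sum_jE|L_j|^3\le3\kappa^3\sum_j\rho_j^3\le3\kappa^3\|M\|\,\|M\|_F^2 .$$

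The variable $R=\sum_js_j^2L_j^2$ has mean $v/2$. It is the quadratic form with matrix $M\operatorname{diag}(s_j^2)M$, so (7.1) gives $\operatorname{var}R\le2\kappa^8\|M\|^2\|M\|_F^2$. Summing the expansion over $j$, we find for $\varphi(t)=Ee^{\mathrm itQ}$ that
$$|\varphi'(t)+vt\varphi(t)|\le2|t|(\operatorname{var}R)^{1/2}+18t^2\kappa^6\|M\|\,\|M\|_F^2 .$$
Now integrate the derivative of $e^{vt^2/2}\varphi(t)$ from 0 to $t$. □

Put $\omega=\pi/f^2$ and $\chi_{ij}=1\{|X_i-X_j|\le2h\}$. Let $J_i$ be the indicator that $X_i$ lies within $2h$ of the boundary, so that $EJ_i=O(h)$.

**LEMMA 2.** *There is an event $G$, determined by the design and with $P(G)\to1$, on which, uniformly in $x$, $i$ and $j$,*
$$|\hat f_h(x)-f_h(x)|\le h,\qquad\sum_i1\{|x-X_i|\le2h\}\le C\nu,\qquad|w_i(x)|\le\frac C\nu1\{|x-X_i|\le h\},\tag{7.2}$$
$$A_{ij}=\frac{h^{d/2}}{\nu}\Big\{\omega(X_i)K^{(2)}\Big(\frac{X_i-X_j}h\Big)+O(h+J_i)\chi_{ij}\Big\},\tag{7.3}$$
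$$\sum_j|A_{ij}|\le Ch^{d/2},\qquad\sum_jA_{ij}^2\le C/n.\tag{7.4}$$
*Consequently $A$, with or without its diagonal, has operator norm at most $Ch^{d/2}$ and Frobenius norm at most $C$.*

PROOF. By Bernstein's inequality, an average of $n$ i.i.d. centered variables with bound $a$ and variance at most $b$ exceeds $u$ in modulus with probability at most $2\exp\{-nu^2/(2b+2au/3)\}$. Taking $a,b=O(h^{-d})$ gives
$$P\big(|\hat f_h(x)-f_h(x)|>h/2\big)\le2\exp(-ch^{-2}).$$
Both functions have Lipschitz constant $O(h^{-d-1})$, so a union bound over a grid of mesh $ch^{d+2}$ proves the first part of (7.2). For the second part, apply the same argument to a nonnegative, compactly supported Lipschitz kernel that equals 1 on $[-2,2]^d$. The third part follows from the first and (K3).

Substituting $x=X_i+hz$ in (2.1) gives
$$A_{ij}=\frac{h^{d/2}}\nu\int_{X_i+hz\in\mathcal X}K(z)K\Big(z+\frac{X_i-X_j}h\Big)\frac{\pi}{\hat f_h^2}(X_i+hz)\,dz .$$
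The last factor is bounded. If $J_i=0$ it equals $\omega(X_i)+O(h)$, because $f_h=f+O(h)$ at distance at least $h$ from the boundary. This proves (7.3). A row of $A$ has at most $C\nu$ nonzero entries, each $O(h^{d/2}/\nu)$, which gives (7.4). Finally, the operator norm of a symmetric matrix is at most its largest absolute row sum. □

From now on we work on $G$. Expectations of quantities that involve the weights $w_i$ are restricted to $G$.

**PROOF OF PROPOSITION 1 AND THEOREM 1.** We treat the two cases together, in the following notation.

| | Sample | Bootstrap |
|---|---|---|
| $T,\ B,\ D$ | $T_n,\ B_n,\ D_n$ | $T^*,\ B_n^*,\ 0$ |
| $\mathcal F$ is generated by | the design | the data |
| $\xi_i$ | $\varepsilon_i$ | $\varepsilon_i^*$ |
| $s_i^2$ | $\sigma^2(X_i)$ | $\tilde\varepsilon_i^2$ |
| $u_i$ | $\sigma^2(X_i)$ | $\varepsilon_i^2$ |
| $\delta_i$ | $c_n\Delta_n(X_i)$ | $0$ |
| $p_i$ | $(m_{\theta_0}-m_{\hat\theta})(X_i)$ | $(m_{\hat\theta}-m_{\hat\theta^*})(X_i)$ |

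In both cases
$$T=(\xi+\delta+p)^TA(\xi+\delta+p),\qquad B=\sum_iA_{ii}s_i^2 .$$
Given $\mathcal F$, the $\xi_i$ are independent and centered with variances $s_i^2$. The pairs $(X_i,u_i)$ are i.i.d., with $E(u_i|X_i)=\sigma^2(X_i)$ and $Eu_i^4\le C$.

With $W_{ij}=w_j(X_i)$ we have
$$\tilde\varepsilon_i=\varepsilon_i-\sum_jW_{ij}\varepsilon_j-\beta_i,\qquad\beta_i=\sum_jW_{ij}\{m(X_j)-m(X_i)\}=O(h).\tag{7.5}$$
By (7.2), $E(\tilde\varepsilon_i-\varepsilon_i)^2\le C/\nu+Ch^2\le Ch^2$. The Cauchy–Schwarz inequality then gives, in both cases,
$$\frac1n\sum_i|s_i^2-u_i|=O_p(h),\qquad\frac1n\sum_is_i^2=O_p(1).\tag{7.6}$$

Put $\kappa^4=1+\max_iE(\varepsilon_i^4|X_i)$ for the sample and $\kappa=C(1+\max_i|\varepsilon_i|)$ for the bootstrap. Then $\kappa$ is $\mathcal F$-measurable, $u_i\le\kappa^2$ and $E(\xi_i^4|\mathcal F)\le\kappa^4$. For the bootstrap the last bound uses (7.5). Since all moments of $\varepsilon_i$ are bounded, $\kappa=O_p(n^\eta)$ for every $\eta>0$. Thus $\kappa^ah^b\to_p0$ for all $a,b>0$.

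Let $M$ be $A$ with its diagonal set to zero, and let $Q=\xi^TM\xi$. We will show that
$$T=B+Q+\delta^TA\delta+o_p(1),\tag{7.7}$$
$$\delta^TA\delta=D+o_p(1),\tag{7.8}$$
$$B=b_h+O_p(h^{1-d/2}),\tag{7.9}$$
$$v:=\operatorname{var}(Q|\mathcal F)=V+o_p(1).\tag{7.10}$$

These statements suffice. Lemma 1, applied given $\mathcal F$, and Lemma 2 yield
$$\big|E(e^{\mathrm itQ}|\mathcal F)-e^{-Vt^2/2}\big|\le C(t^2+|t|^3)\kappa^6h^{d/2}+t^2|v-V| .$$
Every subsequence has a further subsequence along which $V$ converges and, almost surely, $G$ eventually holds and the right side tends to zero for all $t$. By Lévy's continuity theorem, the laws of $Q$, both conditional and unconditional, approach $N(0,V)$. By (7.7) and (7.8), $T-B-D=Q+Z$ with $Z=o_p(1)$, and this implies $E(Z^2\wedge1|\mathcal F)\to_p0$. The normal approximations in Proposition 1 and Theorem 1 follow. For $d=1$, (7.9) reads $B=b_h+o_p(1)$, which gives (4.1) and (5.1).

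PROOF OF (7.7). By (P1) or (P1″), $p=-\sum_{l\le k}\tau_la_l+r$, where
$$a_l=\big(n^{-1/2}g_l(X_i)\big)_{i\le n},\qquad\tau_l=n^{-1/2}\sum_iH_l(X_i)\xi_i=O_p(1),\qquad\|r\|=o_p(1).$$
If $a$ is $\delta$ or one of the $a_l$, then $a$ is $\mathcal F$-measurable with entries $O(c_n)$. So (7.4) and (7.6) give
$$E\{(\xi^TAa)^2|\mathcal F\}\le Ch^dc_n^2\sum_is_i^2=O_p(h^{d/2}),\qquad E(\|A\xi\|^2|\mathcal F)\le\frac Cn\sum_is_i^2=O_p(1).$$
Hence $\xi^TA(\delta+p)=o_p(1)$. Since $\|p\|=O_p(1)$ and $\|\delta\|\le Ch^{-d/4}$, the operator norm bound gives $(2\delta+p)^TAp=O_p(h^{d/4})$. Finally, $\xi^TA\xi-Q=\sum_iA_{ii}\xi_i^2$ has conditional mean $B$ and conditional variance at most $\kappa^4\sum_iA_{ii}^2\le C\kappa^4/\nu\to_p0$.

PROOF OF (7.8). Only the sample case needs proof, and there $\delta^TA\delta=\int(\mathcal K_{h,n}\Delta_n)^2\pi$. Let $x$ be at distance at least $h$ from the boundary. The average $n^{-1}\sum_iK_h(x-X_i)\Delta_n(X_i)$ has mean $f(x)\mathcal K_h\Delta_n(x)+O(h)$ and variance $O(1/\nu)$, while $\hat f_h(x)=f(x)+O(h)$. Thus
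$$E|\mathcal K_{h,n}\Delta_n(x)-\mathcal K_h\Delta_n(x)|=O(h).$$
Both functions are bounded, and the remaining $x$ have volume $O(h)$.

PROOF OF (7.9). By (7.3), (7.6) and $E(h+J_1)u_1=O(h)$,
$$h^{d/2}B=K^{(2)}(0)\,\frac1n\sum_i\omega(X_i)u_i+O_p(h).$$
The average has mean $\int\sigma^2\pi/f$ and variance $O(1/n)=O(h^2)$.

PROOF OF (7.10). We have $v=2\sum_{i\ne j}A_{ij}^2s_i^2s_j^2$. By (7.4) and (7.6), replacing each $s_i^2$ by $u_i$ changes this by at most $C\kappa^2n^{-1}\sum_i|s_i^2-u_i|=o_p(1)$. Squaring (7.3) and using that $\omega$ is Lipschitz, we get
$$2A_{ij}^2u_iu_j=n^{-2}\big\{U_{ij}+O(h+J_i)h^{-d}\chi_{ij}u_iu_j\big\},$$
where
$$U_{ij}=2h^d\omega(X_i)\omega(X_j)K_h^{(2)}(X_i-X_j)^2u_iu_j .$$
The error terms, summed over $i\ne j$, have expected modulus $O(h)$. Moreover,
$$EU_{12}=V,\qquad EU_{12}^2\le Ch^{-2d}E(u_1^4+u_2^4)\chi_{12}\le Ch^{-d}.$$
Terms with disjoint pairs of indices are independent. So $n^{-2}\sum_{i\ne j}U_{ij}$ has mean $(1-1/n)V$ and variance at most $4EU_{12}^2/n=O(1/\nu)$. □

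This completes the proof of the main results. The rest concerns only Section 6.

**PROOF OF PROPOSITION 2.** (a) Put $\hat q(x)=h^dn^{-1}\sum_iK_h(x-X_i)^2\sigma^2(X_i)$. Then $E\hat q=q_h$ and $B_n=h^{-d/2}\int\hat q\pi/\hat f_h^2$. On $G$,
$$\frac{\hat q}{\hat f_h^2}-\frac{q_h}{f_h^2}=\frac{\hat q-q_h}{f_h^2}-\frac{2q_h(\hat f_h-f_h)}{f_h^3}+O\big((\hat q-q_h)^2+(\hat f_h-f_h)^2\big).$$
Integrated against $\pi$, the linear terms form an average of $n$ bounded, centered i.i.d. variables. They contribute $O_p(h^{-d/2}n^{-1/2})=o_p(1)$ to $B_n$. The quadratic terms have mean $O(1/\nu)$ and contribute $O_p(h^{4-d/2})$.

(b) Let $\Lambda=\operatorname{diag}(A_{ii})$ and $\Gamma=I-W$. Then $B_n^*=(\Gamma\varepsilon-\beta)^T\Lambda(\Gamma\varepsilon-\beta)$ and $\|\Lambda\|_F^2\le C/\nu$. The absolute row and column sums of $W$ are bounded, so $\|\Gamma\|\le C$. Take $\mathcal F$ and $\kappa$ as in the sample case. By (7.1),
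$$\operatorname{var}(B_n^*|\mathcal F)\le C\kappa^4\|\Lambda\|_F^2+C\|\Lambda\beta\|^2\to_p0 .$$
Therefore
$$B_n^*-B_n=\sum_iA_{ii}\Big\{-2W_{ii}\sigma^2(X_i)+\sum_jW_{ij}^2\sigma^2(X_j)+\beta_i^2\Big\}+o_p(1).\tag{7.11}$$
Here $|A_{ii}|\le Ch^{-d/2}/n$, and the first two terms in braces are $O(1/\nu)=O(h^4)$. Given $X_i$ with $J_i=0$, the sum
$$\hat f_h(X_i)\beta_i=\frac1n\sum_{j\ne i}K_h(X_i-X_j)\{m(X_j)-m(X_i)\}$$
has mean $O(h^2)$, by the symmetry of $K$, and variance $O(h^2/\nu)$. Hence $E(1-J_i)\beta_i^2=O(h^4)$. By (7.5), $EJ_i\beta_i^2=O(h^3)$. For interior $\pi$ and small $h$, the indices with $J_i=1$ have $A_{ii}=0$. Both claims follow.

(c) Extend $\omega$ by zero outside $\mathcal X$. On the support of $\pi$ we have $f_h=f+O(h^2)$, so
$$h^{d/2}\bar b_h=\int\sigma^2(y)f(y)\int K(z)^2\omega(y+hz)\,dz\,dy+O(h^2).$$
Since $\int zK(z)^2dz=0$, the inner integral is $K^{(2)}(0)\omega(y)+o(h)$, uniformly in $y$. The error is $O(h^2)$ if $\pi$ has two continuous derivatives. □

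**PROOF OF PROPOSITION 3.** (a) Let $\lambda=\int K_0^2$, and for $0\le t\le1$ let $a(t)=\int_t^1K_0$ and $b(t)=\int_t^1K_0^2$. The integral defining $\bar b_h$ factorizes over the coordinates. For $h\le1/2$ this gives
$$\bar b_h=h^{-d/2}(\lambda+2\gamma h)^d,\qquad b_h=h^{-d/2}\lambda^d,\qquad\gamma=\int_0^1\Big\{\frac{\lambda-b(t)}{(1-a(t))^2}-\lambda\Big\}dt .$$
Because $K_0$ is nonincreasing on $[0,1]$, we have $b(t)/a(t)\le b(0)/a(0)=\lambda$ whenever $a(t)>0$. The integrand is therefore at least $\lambda a(t)/(1-a(t))$, and $\gamma>0$. Thus $\bar b_h-b_h\ge ch^{1-d/2}$.

For $d\ge2$ this dominates the errors in Proposition 2(a) and (b). So, for some $c>0$, both $B_n$ and $B_n^*$ exceed $b_h+c$ with probability tending to one. By Proposition 1 and Theorem 1, the laws of $T_n$ and $T^*$ then give asymptotically at least mass $1/2$ to $(b_h+c,\infty)$. The mass that $N(b_h,V)$ gives to this interval stays below a constant smaller than $1/2$.

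(b) On the support of $\pi$, for small $h$, we have $f_h=1$ and $q_h=K^{(2)}(0)\sigma^2+h^2\int z_1^2K(z)^2dz$. Hence $\bar b_h-b_h=ch^{2-d/2}$ with $c>0$. For $d\ge4$ we conclude as in (a), using the exponent for interior $\pi$.

(c) Here $\beta=0$, $A_{ii}\ge0$ and $0\le W_{ij}\le W_{ii}$. It follows that $\sum_jW_{ij}^2\le W_{ii}$. Also $W_{ii}\ge c/\nu$ by (7.2). So (7.11) gives
$$B_n^*-B_n\le-cB_n/\nu+o_p(1).$$
By (7.9), $B_n/\nu$ is of exact order $h^{4-d/2}$ in probability. For $d\ge8$, the difference $B_n^*-B_n$ is therefore below a negative constant with probability tending to one. The claim follows from (5.2) and Proposition 1. □

## REFERENCES

CHATTERJEE, S. (2008). A new method of normal approximation. *Ann. Probab.* **36** 1584–1610.

DE JONG, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* **75** 261–277.

GÖTZE, F. and TIKHOMIROV, A. N. (1999). Asymptotic distribution of quadratic forms. *Ann. Probab.* **27** 1072–1098.

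GUERRE, E. and LAVERGNE, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33** 840–870.

HALL, P. (1984). Integrated square error properties of kernel estimators of regression functions. *Ann. Statist.* **12** 241–260.

HÄRDLE, W. and MAMMEN, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

LI, Q. and WANG, S. (1998). A simple consistent bootstrap test for a parametric regression function. *J. Econometrics* **87** 145–165.

ROTAR', V. I. (1973). Some limit theorems for polynomials of second degree. *Theory Probab. Appl.* **18** 499–507.

STEIN, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2** 583–602.

TIKHOMIROV, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25** 790–809.

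WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis (with discussion). *Ann. Statist.* **14** 1261–1350.

ZHENG, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75** 263–289.
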